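# Online Utility-Power Efficient Fog Scheduling under Arbitrary Mobility: The Trade-off between Stochastic and Worst-Case Efficiency

Claude

*Autonomous unpublished manuscript*

*Abstract*—Schedulers that maximize utility per unit power in a fog network are usually analyzed for i.i.d. network states, although the fog nodes move. This paper studies arbitrary arrivals, channels and mobility over a long, known horizon. The benchmark is a clairvoyant schedule with bounded backlog, whose efficiency lies in a known interval with endpoint ratio $\Theta$. We ask for one policy that asymptotically attains a fraction $1/b$ of the benchmark on i.i.d. inputs and a fraction $1/c$ on all inputs, where $b\le c$. For linear utilities, such a policy exists on every network if $b^c>\Theta$, and on some network none exists if $b^c<\Theta$. Thus i.i.d. optimality excludes any network-independent competitive ratio, and the best such ratio solves $c^c=\Theta$. For concave utilities that vanish at zero and have finite slope, the same law holds when the worst-case benchmark measures fairness over fixed windows. When it measures fairness over the whole horizon, the least $c$ for fixed $b>1$ is $\ln\Theta/\ln b+O(1)$, and we determine the best competitive ratio within an additive $0.46$. The policies are deterministic and keep backlog $O(V)$, with additive error $O(1/V+V/T)$ over $T$ slots.

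## I. INTRODUCTION

In a fog network, wireless devices (WDs) send computation tasks to nearby Fog Nodes. A controller decides how much data to admit, which links to use, and how much power to spend on transmission and execution. Ebadi and Shah-Mansouri [1] measure these decisions by *utility-power efficiency*, a concave utility of the throughputs divided by the total power. They argue that node mobility makes the network hard to predict, and propose a Lyapunov scheduler that prices power at the running efficiency. Their optimality analysis, however, assumes i.i.d. states. It does not cover even a single Fog Node that drives away.

For objectives that are time averages, this assumption can be removed. Drift-plus-penalty scheduling [2] approaches a finite-lookahead benchmark on every sample path [3]. The corresponding methods for ratios [4]–[6] rely on stochastic inputs, because the correct price of power depends on the whole horizon. In repeated games with variable stage duration, the best ratio in hindsight is known to be unattainable in general [7]. This leaves open how much efficiency a network scheduler must lose.

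The closest quantitative results concern a hard budget. One-way trading [8], online knapsack [9] and power allocation from a fixed battery [10] have logarithmic competitive ratios. Thresholds with a flat segment at a predicted price give optimal consistency-robustness trade-offs for online conversion [11]. Simultaneous stochastic and adversarial guarantees for budgeted allocation are studied in [12], [13]. We borrow rising thresholds and the flat segment from this literature, and a surrogate utility from online concave allocation [14], [15]. Efficiency maximization has no budget: more energy is always available, but spending it dilutes every later gain.

In this paper, we determine the resulting trade-off. The horizon is known and tends to infinity, the benchmark has bounded backlog, and the utilities vanish at zero and have finite slope. Except in the last item, the benchmark efficiency is known within a factor $\Theta$. The contributions are as follows:

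- For linear utilities, the boundary between achievable and unachievable pairs of an i.i.d. ratio $b$ and a worst-case ratio $c\ge b$, over all networks, is $b^c=\Theta$. Keeping a fraction $1-\epsilon$ of the i.i.d. benchmark therefore costs a worst-case ratio of about $(\ln\Theta)/\epsilon$. The converse needs only one Fog Node that leaves at an unknown time.

- The same boundary holds for concave utilities against a benchmark with windowed fairness. For the whole-horizon fairness used in [1], we locate the boundary up to an additive constant for each fixed $b>1$. We also find the best competitive ratio up to an additive term that is below $0.46$ and vanishes as $\Theta\to\infty$.

- For linear utilities, knowledge of $\Theta$ can be replaced by the ratio $K$ of peak controllable power to fixed power. The best randomized competitive ratio then solves $c^c=e^K$. In contrast, a policy that knows $\Theta$ but not the horizon cannot guarantee a ratio below $\Theta$.

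Section II describes the network and Section III defines the guarantees. Section IV develops the algorithm, and Section V states the main theorems. Section VI evaluates the bounds numerically and Section VII concludes. The proofs are in the Appendix.

## II. SYSTEM MODEL

We use the network of [1], with WDs $i\in N$, Fog Nodes $j\in M$, and unit slots $t=0,\dots,T-1$. The state $\xi(t)$ consists of the arrivals $A_i(t)\in[0,A_{\max}]$ and the channel gains $G_{ij}(t)$. The controller observes it before acting in slot $t$. No statistical assumption is made unless stated.

### A. Execution Model

Fog Node $j$ chooses a clock rate $f_j\le f^{\max}$. It can then execute $\mu_j\le f_j/L_j$ bits, at power $\kappa f_j^3$.

### B. Computation Offloading and Wireless Transmission Model

Each WD uses at most one link, and each Fog Node at most $R$. An active link with bandwidth $\omega$ and power $P_{ij}\le P_{ij}^{\max}$ carries

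$$r_{ij}\le C_{ij}(P_{ij})=\omega\log_2\Big(1+\frac{P_{ij}G_{ij}}{\omega N_0}\Big)\tag{1}$$

bits. Let $p(t)$ be the total transmission and execution power. The controller consumes a fixed power $C_o>0$. We take $C_o$ as the unit of power and let $K$ be an upper bound on $p(t)$.

The achievability proofs use only three properties of the set of feasible $(r,\mu,p)$. It is compact and uniformly bounded, it contains the idle action $0$, and it is closed under lowering $r$ or $\mu$. They therefore also cover interference and the fractional offloading of [1]. We assume the usual measurability in $\xi$.

### C. Queueing Model

WD $i$ admits $a_i(t)\in[0,A_i(t)]$ bits. The queues start empty and satisfy

$$S_i(t+1)=\Big[S_i(t)-\sum_j r_{ij}(t)\Big]^++a_i(t),\qquad Q_j(t+1)=[Q_j(t)-\mu_j(t)]^++\sum_i\tilde r_{ij}(t),\tag{2}$$

where $\tilde r_{ij}\le r_{ij}$ counts the bits actually moved. Write $q=(S,Q)$. Let $y$ be the nominal increment of $q$, with entries $a_i-\sum_jr_{ij}$ and $\sum_ir_{ij}-\mu_j$.

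## III. PERFORMANCE METRICS AND PROBLEM FORMULATION

Each utility $U_i:[0,\infty)\to[0,\infty)$ is concave, nondecreasing and $\sigma$-Lipschitz, with $U_i(0)=0$. Examples are linear functions and $\ln(1+x)$. Put $U(x)=\sum_iU_i(x_i)$. A bar denotes an average over the $T$ slots.

A *policy* specifies a causal, possibly randomized, rule for each $T$. Its expected final backlog must be $o(T)$, uniformly over state sequences. Following [1], its efficiency on a given sequence is

$$\eta=\frac{U(\mathbb E\bar a)}{1+\mathbb E\bar p},\tag{3}$$

where the expectation is over the policy's own randomization.

Fix any $B>0$. A *reference schedule* knows the whole sequence, keeps its total backlog at most $B$, and ends with empty queues. We use two benchmarks:

$$\eta^*=\sup\frac{U(\bar a^*)}{1+\bar p^*},\qquad \eta^W=\sup\frac{\frac1T\sum_tU(\nu^*(t))}{1+\bar p^*}.\tag{4}$$

Both suprema are over reference schedules. In the second, time is cut into windows of $W$ slots, the last possibly shorter, and $\nu^*(t)$ is the average of $a^*$ over the window containing $t$. By concavity $\eta^W\le\eta^*$, with equality for linear utilities.

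***Lemma 1:*** If the states are i.i.d., then $\eta^*$ converges almost surely to a constant $\eta^\circ$ as $T\to\infty$. For every $\eta'<\eta^\circ$, there is a $W$ such that $\liminf_T\eta^W>\eta'$ almost surely.

Proof: See Appendix A. □

The controller knows an interval containing the benchmark. By choice of the unit of utility, this interval is $[1,\Theta]$, with $\Theta>1$. It does not restrict the efficiency available in individual slots.

A policy is *$c$-competitive* if

$$\liminf_{T\to\infty}\ \inf_{\xi:\ \eta^*\in[1,\Theta]}\big(\eta-\eta^*/c\big)\ge0.\tag{5}$$

It is *$c$-competitive against windows* if (5) holds with $\eta^W$ in place of $\eta^*$, for every fixed $W$. It has *i.i.d. ratio $b$* if $\liminf_T\eta\ge\eta^\circ/b$ almost surely, for every i.i.d. law with $\eta^\circ\in(1,\Theta]$.

The policy is told neither the law nor whether the input is i.i.d. The problem is to find the pairs $(b,c)$ that a single policy can achieve.

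## IV. ONLINE TASK SCHEDULING ALGORITHM

The algorithm has a queue parameter $V\ge1$, ratio parameters $1<\beta\le c$, a target efficiency $h\ge1$, and a fairness parameter $\theta\in[0,1]$. Throughout, $\gamma=1-1/e$ and $\varepsilon=1-1/\beta$. Derivatives are right derivatives, and $[x]_l^u$ is the projection of $x$ onto $[l,u]$.

### A. Power Price Determination

The algorithm charges the fixed energy of the entire horizon at the start. It tracks

$$E(t)=1+\frac1T\sum_{s<t}p(s).$$

Let $E_h=h^{1/(c-1)}/\varepsilon$, and define

$$\Psi(E)=\begin{cases}\max_{1\le z\le h}\ z\big(E-z^{1/(c-1)}\big),&1\le E<E_h,\\ (E/\beta)(\varepsilon E)^{c-1},&E\ge E_h.\end{cases}\tag{6}$$

The price of power is $\Lambda(t)=\Psi'(E(t))$, where

$$\Psi'(E)=\begin{cases}\big[\big((c-1)E/c\big)^{c-1}\big]_1^h,&E<E_h,\\ (c/\beta)(\varepsilon E)^{c-1},&E\ge E_h.\end{cases}\tag{7}$$

The price starts low, as protection against losing connectivity. It rises to $h$ and stays there long enough to exploit a stationary input. It then rises again, as protection against much better channels appearing later.

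***Lemma 2:*** The function $\Psi$ is convex and nondecreasing, with $\Psi(1)=0$. For all $E\ge1$:

1) If $\Psi'(E)>1$, then $\Psi(E)\ge\Psi'(E)E/c$.

2) $\Psi(E)+x\ge xE/c$ for every $x\in[0,\beta^c]$.

3) If $E\ge E_h$, then $\Psi(E)\ge hE/\beta$. If $E<E_h$ and $h\le\beta^c$, then $\Psi(E)+h\ge hE/\beta$.

Proof: See Appendix B. □

### B. Throughput Weight Determination

Each admitted bit is credited to one of two accounts, so $a_i=a_i^Z+a_i^X$. The first account handles short-term fairness through the auxiliary variables of [2]:

$$\nu_i(t)\in\arg\max_{0\le\nu\le A_{\max}}\{VU_i(\nu)-Z_i(t)\nu\},\qquad Z_i(t+1)=\big[Z_i(t)+(1-\theta)\nu_i(t)-a_i^Z(t)\big]^+,\tag{8}$$

with $Z_i(0)=0$. The second handles whole-horizon fairness through

$$X_i(t)=\frac1{\theta T}\sum_{s<t}a_i^X(s),\qquad F_i(x)=\frac1\gamma\int_0^1e^{s-1}\,s\,U_i(x/s)\,ds.\tag{9}$$

The weight of WD $i$ is

$$u_i(t)=\max\{Z_i(t)/V,\ F_i'(X_i(t))\}.$$

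Its admitted bits go to an account attaining this maximum. When $\theta=0$, the second account is omitted and $u_i=Z_i/V$.

The surrogate $F_i$ and the next inequality come from online concave allocation [14], [15]. We include a proof for completeness.

***Lemma 3:*** Each $F_i$ is concave, with $0\le F_i\le U_i$ and $0\le F_i'\le\sigma$. For $x,x^*\ge0$,

$$F_i'(x)\,x^*\ge F_i(x)+U_i(x^*)-U_i(x)/\gamma.\tag{10}$$

Proof: See Appendix C. □

### C. Data Admission Decision

WD $i$ admits $a_i(t)=A_i(t)$ if $S_i(t)<Vu_i(t)$, and nothing otherwise.

### D. CPU Clock Rate, Transmission Power and Offloading

The controller chooses a feasible $(r,\mu,p)$ maximizing

$$\sum_{i,j}(S_i-Q_j)r_{ij}+\sum_jQ_j\mu_j-V\Lambda(t)p,\tag{11}$$

with $r_{ij}=0$ whenever $S_i\le Q_j$. In the model of Section II, the clock rates are separate scalar problems. The links form a maximum-weight bipartite assignment with capacities $1$ and $R$ and weights $\max_P\{(S_i-Q_j)C_{ij}(P)-V\Lambda P\}$.

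The following lemma reduces the network to inequalities in the single variable $E$.

***Lemma 4:*** There is a constant $C$, depending only on the network bounds, $\sigma$, $\beta$ and $c$, such that the following holds on every state sequence. Every queue is at most $\sigma V+C$ at all times. With $E=E(T)$, $\Lambda=\Psi'(E)$ and

$$\delta=C\Big(\frac{1+B+W}V+\frac VT\Big),$$

we have

$$U(\bar a)\ge\Psi(E)-\delta,\tag{12}$$

$$U(\bar a)\ge\Psi(E)+(1-\theta)\eta^W-\delta\qquad\text{if }\Lambda\le\eta^W,\tag{13}$$

$$U(\bar a)\ge\gamma\big(\Psi(E)+\theta\eta^*\big)-\delta\qquad\text{if }\Lambda\le\eta^*.\tag{14}$$

Proof: See Appendix D. □

## V. THEORETICAL PERFORMANCE ANALYSIS

For the asymptotic statements, take any $V=V_T\to\infty$ with $V_T=o(T)$.

***Theorem 1:*** Let $1<b\le c$ and $b^c>\Theta$. On every network, there is a deterministic policy that has i.i.d. ratio $b$ and is $c$-competitive against windows. For linear utilities, it is $c$-competitive.

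Proof: See Appendix E. □

***Theorem 2:*** Let $b,c\ge1$ and $b^c<\Theta$. Give all WDs any one nonzero utility allowed in Section III. There is a network with one single-antenna Fog Node on which no policy with i.i.d. ratio $b$ is $c$-competitive, or $c$-competitive against windows. It suffices to consider a constant state, and the sequences obtained from it when the Fog Node permanently leaves radio range.

Proof: See Appendix F. □

The case $b=1$ applies to every method that attains the stationary optimum, which is the goal of [1]. No such method has a finite competitive ratio valid for all networks, however small $\Theta-1$ is.

Dropping the i.i.d. requirement gives the other end of the trade-off.

***Corollary 1:*** For linear utilities, the least competitive ratio achievable on every network is the solution $c>1$ of $c^c=\Theta$. As $\Theta\to\infty$, it is $(1+o(1))\ln\Theta/\ln\ln\Theta$.

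Proof: See Appendices E and F. □

We next compare with $\eta^*$ for general concave utilities. This benchmark may serve different WDs in entirely different parts of the horizon.

***Theorem 3:*** For the utilities of Section III:

1) Let $\beta=\Theta^{1/c}$, and suppose $\theta=\beta^3/(\gamma(\beta-1)c)<1$. For every $b>\beta/(1-\theta)$, every network has a deterministic $c$-competitive policy with i.i.d. ratio $b$. Consequently, for fixed $b>1$ and $\Theta\to\infty$, the infimum of the ratios $c$ achievable on every network together with i.i.d. ratio $b$ is

$$\frac{\ln\Theta}{\ln b}+O_b(1).\tag{15}$$

2) If $(\gamma c)^c\ge\Theta$, every network has a deterministic $c$-competitive policy.

3) If $\gamma c<1$ or $(\gamma c)^c<\gamma\Theta$, then for some network and utilities no policy is $c$-competitive.

Proof: See Appendix G. □

For $c\ge1/\gamma$, the derivative of $c\ln(\gamma c)$ is $1+\ln(\gamma c)\ge1$. Hence the thresholds in parts 2 and 3 differ by at most $\ln(1/\gamma)<0.46$, and their difference tends to zero as $\Theta\to\infty$.

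The last theorem concerns the information given to the controller.

***Theorem 4:*** Suppose the utilities are linear.

1) Remove the restriction $\eta^*\in[1,\Theta]$ from (5), and fix $K>0$. The least competitive ratio achievable by randomized policies on every network with $p(t)\le K$ is the solution of $c^c=e^K$.

2) Keep that restriction, but require the policy to use the same rule for all $T$. For every $c<\Theta$, some network has no such $c$-competitive policy.

Proof: See Appendix H. □

## VI. EVALUATION

The table evaluates the formulas of Section V. These are worst-case values over networks, not simulation results.

| $\Theta$ | Best $c$, linear | Best $c$, concave | Threshold $c$ for 90% i.i.d. efficiency, linear | Threshold $c$ for 99% i.i.d. efficiency, linear |
|---|---|---|---|---|
| $10$ | 2.51 | 2.95–3.23 | 21.9 | 229 |
| $10^2$ | 3.60 | 4.22–4.46 | 43.7 | 458 |
| $10^3$ | 4.56 | 5.31–5.53 | 65.6 | 687 |
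| $10^6$ | 7.07 | 8.14–8.33 | 131 | 1375 |

Uncertainty alone is fairly inexpensive: six orders of magnitude cost a factor of about seven or eight. Insisting on near-optimality for i.i.d. inputs costs far more.

The networks in Theorem 2 operate at low signal-to-noise ratio and have peak power much larger than $C_o$. A particular network may allow better guarantees. For example, the experiment in [1] has eight processors of at most 8 W and at most 24 active links of 0.2 W. Reading its $C_o=64$ in watts gives $K=1.075$. With linear utilities, Theorem 4 then guarantees a ratio of about $1.81$ under any mobility.

## VII. CONCLUSIONS

Under arbitrary mobility, utility-power efficiency has an unavoidable trade-off between stationary and worst-case performance. For a known long horizon, a known efficiency range and a benchmark with bounded backlog, its boundary is $b^c=\Theta$ for linear utilities and for windowed fairness. A drift-plus-penalty scheduler approaches this boundary when it prices power according to the energy already spent.

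For whole-horizon fairness, the additive gaps in Theorem 3 remain open. So does the exact ratio when both $K$ and $\Theta$ are prescribed.

## VIII. APPENDIX

### A. Proof of Lemma 1

Let $Y_{s,t}(\lambda)$ be the supremum of $(t-s)[U(\bar a)-\lambda(1+\bar p)]$ over reference schedules on slots $s,\dots,t-1$. These schedules start and end empty, and the averages are taken over those slots.

Concatenation and concavity give $Y_{0,t}\ge Y_{0,s}+Y_{s,t}$, and $|Y_{s,t}|=O(t-s)$. Kingman's theorem [16] states that, for such a stationary superadditive function of an i.i.d. sequence, $Y_{0,T}(\lambda)/T$ converges almost surely and in mean to a constant $Y(\lambda)$.

Both $Y_{0,T}/T$ and $Y$ have slopes in $[-1-K,-1]$ as functions of $\lambda$. The former vanishes at $\eta^*$. Let $\eta^\circ$ be the zero of $Y$. Then

$$|\eta^*-\eta^\circ|\le|Y_{0,T}(\eta^\circ)|/T\to0.$$

Put $d=\eta^\circ-\eta'$, and choose $W$ with $\mathbb EY_{0,W}(\eta^\circ)/W>-d/2$. Concatenate nearly optimal schedules on the full windows, and idle in the remaining slots. By the strong law of large numbers, the windowed utility minus $\eta^\circ(1+\bar p)$ is eventually at least $-d/2$. Dividing by $1+\bar p\ge1$ gives $\liminf\eta^W\ge\eta^\circ-d/2$.

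### B. Proof of Lemma 2

The maximizing $z$ in (6) is the first expression in (7), which is therefore the derivative. Since $\varepsilon\le(c-1)/c$, this maximizer equals $h$ at $E_h$. Both branches take the value $hE_h/\beta$ there, and the slope changes from $h$ to $ch/\beta\ge h$. So $\Psi$ is convex and nondecreasing, and $\Psi(1)=0$.

*Part 1.* Equality holds on the second branch. On the first, $z=\Psi'(E)>1$ implies $z^{1/(c-1)}\le(c-1)E/c$. Hence $\Psi(E)\ge zE/c$.

*Part 2.* The inequality is affine in $x$ and holds at $x=0$, so we may take $x=\beta^c$. First let $E\ge1/\varepsilon$. Then

$$\Psi(E)\ge\frac E\beta(\varepsilon E)^{c-1}=\frac{(\varepsilon E)^c}{\beta-1},$$

where on the first branch we choose $z=(\varepsilon E)^{c-1}\in[1,h]$. We claim that

$$\frac{(\varepsilon E)^c}{\beta-1}+\beta^c\ge\frac{\beta^cE}c.\tag{16}$$

Put $v=\varepsilon E/\beta\ge1/\beta$ and $g(s)=s^2v/c-s+1$. Then (16) is equivalent to $g(\beta)\le v^c$. The function $g$ is convex and $\beta\in[\max\{1,1/v\},c]$, so it suffices to check the endpoints.

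- Bernoulli's inequality gives $g(c)=cv-c+1\le v^c$.
- If $v\ge1$, then $g(1)=v/c\le v^c$.
- If $v<1$, then $g(1/v)=g(c)/(cv)\le v^c$, because $cv\ge1$.

This proves (16). For $E\le1/\varepsilon$, use $\Psi(E)\ge E-1$. The affine function $E-1+\beta^c-\beta^cE/c$ is nonnegative at $E=1$, and also at $E=1/\varepsilon$ by (16).

*Part 3.* If $E\ge E_h$, then $(\varepsilon E)^{c-1}\ge h$, which gives the first claim. Otherwise, choose $z=h^{1-1/c}$ in (6). This gives $\Psi(E)+h\ge h^{1-1/c}E\ge hE/\beta$.

### C. Proof of Lemma 3

Drop the index $i$. The function $sU(x/s)$ is concave in $x$ and is at most $U(x)$ for $s\le1$. Also $\int_0^1e^{s-1}ds=\gamma$ and

$$F'(x)=\gamma^{-1}\int_0^1e^{s-1}U'(x/s)\,ds.$$

These facts give the first assertions.

Let $\phi(s)=sU(x/s)$. For almost every $s$, concavity gives

$$U(x^*)\le U(x/s)+U'(x/s)(x^*-x/s)=\phi'(s)+U'(x/s)x^*.$$

Multiply by $e^{s-1}$ and integrate by parts. Since $\phi(0+)\ge0$, we obtain $\gamma U(x^*)\le U(x)-\gamma F(x)+\gamma F'(x)x^*$, which is (10).

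### D. Proof of Lemma 4

If $Z_i>\sigma V$, then $\nu_i=0$. Hence $Z_i\le\sigma V+A_{\max}$, and the admission rule gives $S_i\le\sigma V+2A_{\max}$. A Fog Node receives data only while its queue is below that of some WD. This proves the backlog bound.

Define

$$J_1(t)=u\cdot a-\Lambda(t)p-\frac{q\cdot y}V,\qquad J_2(t)=U(\nu)-\frac{Z\cdot\nu}V.\tag{17}$$

The algorithm maximizes each expression. Both are nonnegative, because idling and $\nu=0$ are feasible.

*Upper bound on the scores.* Let $L=(\|q\|^2+\|Z\|^2)/2$. Squaring (2) and (8) gives, for a constant $\vartheta$,

$$L(t+1)-L(t)\le\vartheta+q\cdot y+Z\cdot\big((1-\theta)\nu-a^Z\big).\tag{18}$$

Write $F=\sum_iF_i$ and $F'=(F_i')_i$. Terms involving $X$ are absent if $\theta=0$. The crediting rule gives $u\cdot a=Z\cdot a^Z/V+F'(X)\cdot a^X$. Therefore

$$J_1+(1-\theta)J_2\le F'(X)\cdot a^X+(1-\theta)U(\nu)-\Lambda(t)p+\frac{\vartheta-L(t+1)+L(t)}V.$$

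Average over $t$. The first and third terms become Riemann sums for $\theta F(X(T))$ and $\Psi(E)$. Their integrands are monotone and bounded, so the errors are $O(1/T)$. From now on let $X=X(T)$ and $\bar U=T^{-1}\sum_tU(\nu(t))$. We obtain

$$\bar J_1+(1-\theta)\bar J_2\le\theta F(X)+(1-\theta)\bar U-\Psi(E)+O(1/V+1/T).\tag{19}$$

By (8), $\bar a\ge\theta X+(1-\theta)\bar\nu-Z(T)/T$. Concavity and the Lipschitz bound give

$$U(\bar a)\ge\theta U(X)+(1-\theta)\bar U-O(V/T).\tag{20}$$

Since $F\le U$ and the left side of (19) is nonnegative, (12) follows.

*Lower bounds on the scores.* Take a reference schedule, and lower its rates to the amounts actually moved and executed. Its actions remain feasible, and $y^*(t)=q^*(t+1)-q^*(t)$. Summation by parts gives

$$\sum_tq(t)\cdot y^*(t)=-\sum_t\big(q(t+1)-q(t)\big)\cdot q^*(t+1)=O(BT).$$

Since $\Lambda(t)\le\Lambda$, maximality of $J_1$ yields

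$$\bar J_1\ge\frac1T\sum_tu(t)\cdot a^*(t)-\Lambda\bar p^*-O(B/V).\tag{21}$$

For (13), use $u\ge Z/V$ in (21), and compare $\nu(t)$ with $\nu^*(t)$. Within each window, $a^*-\nu^*$ sums to zero and $Z$ varies by $O(W)$. Thus

$$\bar J_1+\bar J_2\ge\frac1T\sum_tU(\nu^*(t))-\Lambda\bar p^*-O\big((B+W)/V\big).$$

Let the reference schedules approach the supremum defining $\eta^W$. If $\Lambda\le\eta^W$, then $\eta^W(1+\bar p^*)-\Lambda\bar p^*\ge\eta^W$. The left side of (19) is at least $(1-\theta)(\bar J_1+\bar J_2)$, so (19) and (20) prove (13).

For (14), the case $\theta=0$ follows from (12). Otherwise, use $u(t)\ge F'(X(t))\ge F'(X)$ in (21), and then apply Lemma 3. If $\Lambda\le\eta^*$, schedules approaching $\eta^*$ give

$$\bar J_1\ge F(X)-U(X)/\gamma+\eta^*-O(B/V).$$

The left side of (19) is at least $\theta\bar J_1$. Cancelling $\theta F(X)$ gives

$$\theta U(X)/\gamma+(1-\theta)\bar U\ge\Psi(E)+\theta\eta^*-O\big((1+B)/V+1/T\big).$$

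Multiply by $\gamma$ and apply (20).

### E. Proof of Theorem 1

Take $\beta=\Theta^{1/c}$ and $\theta=0$.

*Arbitrary inputs.* Let $\eta^W\in[1,\Theta]$ and let $h\in[1,\Theta]$ be arbitrary. If $\Lambda>\eta^W$, apply (12) and Lemma 2(1). Otherwise, apply (13) and Lemma 2(2). In both cases $U(\bar a)\ge\eta^WE/c-\delta$. Since $E\ge1$,

$$\eta\ge\eta^W/c-\delta.\tag{22}$$

This argument also allows $\beta=c$, which proves achievability in Corollary 1.

*I.i.d. inputs.* For later use, we treat any $\theta<1$ for which $\varrho=\beta/((1-\theta)b)<1$. Let $\hat\eta$ be the benchmark $\eta^*$ of the first $\lceil\sqrt T\rceil$ slots, regarded as a horizon of their own. Set

$$h=[\varrho\hat\eta]_1^\Theta.$$

This requires one offline optimization, for which we make no complexity claim. For large $T$, we have $E(t)<c/(c-1)\le E_h$ throughout these slots. The price there equals $1$ for every $h$, so the policy is causal.

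By Lemma 1, $h\to\max\{1,\varrho\eta^\circ\}<\eta^\circ$ almost surely. Hence, for some fixed $W$, eventually $\eta^W\ge h$.

If $E\ge E_h$, use (12). If $E<E_h$, then $\Lambda\le h\le\eta^W$, and we use (13). In both cases Lemma 2(3) gives

$$\eta\ge(1-\theta)h/\beta-\delta.$$

Therefore $\liminf\eta\ge\eta^\circ/b$.

### F. Proof of Theorem 2

Increasing $c$ slightly if necessary, assume $c>1$. Put $\lambda=\Theta^{1-1/c}$. The hypothesis $b^c<\Theta$ gives

$$1<\lambda<\Theta/b.\tag{23}$$

*The network.* Fix a large integer $m$, and then a small $\zeta>0$. There are $m$ *far* WDs. For $k=1,\dots,m$, define the slope, peak power and time scale of WD $k$ by

$$\lambda_k=\lambda^{k/m},\qquad P_k=\zeta^{-2(m-k)-3},\qquad\tau_k=\zeta^{2(m-k)+2}.$$

Thus $P_k\tau_k=1/\zeta$, whereas $P_l\tau_k\le\zeta$ for $l>k$. There is also one *near* WD, with slope $\Theta/\zeta$ and peak power $\zeta$.

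Choose the gains so that these slopes are the derivatives of (1) at zero. Choose the bandwidth so large that each capacity lies between $1-\zeta$ and $1$ times its linear approximation. Arrivals are constant and exceed all link capacities. Choose $f^{\max}$ large and $\kappa$ small, so that execution keeps up at power at most $\zeta$.

We may also assume $(1-\zeta)x\le U_i(x)\le x$ on $[0,A_{\max}]$. To see this, carry out the construction with a small data unit $s$ and utility unit $sU_i'(0)$, scaling $C_o$ to preserve the unit of efficiency. The utility becomes $U_i(sx)/(sU_i'(0))$, which has this property for small $s$. The buffer bound becomes $B/s$, which then holds two slots of traffic.

*The sequences.* In the *static* sequence, the state never changes. It is a degenerate i.i.d. input. In *sequence $k$*, all gains become zero after $\lfloor\tau_kT\rfloor$ slots.

We first let $T\to\infty$. Then $o(1)$ denotes a term that vanishes as $\zeta\to0$ with $m$ fixed, uniformly over policies.

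On sequence $k$, running far WD $k$ at peak power while connected gives efficiency $\lambda_k-o(1)$. On the static sequence, running the near WD gives $\Theta-o(1)$. These statements hold for both benchmarks. Every reference schedule has utility at most $\Theta+\lambda\bar p^*\le\Theta(1+\bar p^*)$. So for small $\zeta$ and large $T$, all the benchmarks lie in $(1,\Theta]$.

*Energy forced by competitiveness.* Suppose that a policy with both guarantees exists for every small $\zeta$. On the static sequence, consider its first $\lfloor\tau_kT\rfloor$ slots. Let $x_k$ be the expected number of bits sent by far WDs in these slots, divided by $T$. Let $E_k-1$ be the expected controllable energy in these slots, divided by $T$. Pass to a subsequence of horizons on which all such quantities converge, and set $x_0=0$, $E_0=1$.

By causality, $x_k$ and $E_k$ have the same values on sequence $k$. There the near WD contributes at most $\Theta\zeta^2$, and admitted but untransmitted data is $o(T)$. Competitiveness therefore requires

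$$x_k\ge\big(\lambda_k/c-o(1)\big)E_k.\tag{24}$$

The WDs $l>k$ contribute at most $m\lambda\zeta$ by time $\tau_kT$, so

$$x_k-x_{k-1}\le\lambda_k(E_k-E_{k-1})+o(1).\tag{25}$$

Let $D_k=\lambda_kE_k-x_k$. From (25),

$$D_1\ge\lambda_1-o(1),\qquad D_{k+1}\ge D_k+(\lambda_{k+1}-\lambda_k)E_k-o(1).$$

From (24), $D_k\le\big(\lambda_k(c-1)/c+o(1)\big)E_k$. Induction gives

$$\liminf_{\zeta\to0}D_m\ge\lambda^{1/m}\Big(1+\frac c{c-1}\big(\lambda^{1/m}-1\big)\Big)^{m-1}.\tag{26}$$

As $m\to\infty$, the right side tends to $\lambda^{c/(c-1)}$, which equals $\Theta$.

*The loss on the static sequence.* Let $E_\infty\ge1$ be the policy's limiting total power on this sequence. Its limiting utility is at most

$$x_m+\lambda(E_\infty-E_m)+\Theta=\lambda E_\infty-D_m+\Theta.\tag{27}$$

The i.i.d. guarantee requires this to be at least $(\Theta/b-o(1))E_\infty$. By (23) and $E_\infty\ge1$,

$$\Theta-D_m\ge\Theta/b-\lambda-o(1).$$

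The positive constant $\Theta/b-\lambda$ does not depend on $m$. This contradicts (26) for large $m$.

Finally, every $c$-competitive policy satisfies the requirement on the static sequence with $b=c$. This proves the converse in Corollary 1.

### G. Proof of Theorem 3

*Part 1.* The condition $\theta<1$ implies $c>\max\{2,\beta\}$. Choose $h$ as in Appendix E, which gives i.i.d. ratio $b$.

Let $\eta^*\in[1,\Theta]$. If $\Lambda>\eta^*$, use (12) and Lemma 2(1). Otherwise $\Lambda\le\beta^c$. Then $(\varepsilon E)^{c-1}\le\beta^c$, by (7) when $E\ge E_h$, and by $h\le\beta^c$ when $E<E_h$. Since $c\ge2$,

$$E\le\beta^2/\varepsilon=\gamma\theta c.$$

Now (14) gives $U(\bar a)\ge\gamma\theta\eta^*-\delta\ge\eta^*E/c-\delta$.

For (15), take $c=\ln\Theta/\ln b+k$, with a constant $k>b^3/(\gamma(b-1)\ln b)$. Then $c\ln(b/\beta)=k\ln b$, while $-c\ln(1-\theta)\to b^3/(\gamma(b-1))$. Thus $b>\beta/(1-\theta)$ for large $\Theta$. Theorem 2 supplies the lower bound.

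*Part 2.* Take $\theta=1$, $\beta=c$ and $h=1$. Then (6) becomes

$$\Psi(E)=\max_{z\ge1}z\big(E-z^{1/(c-1)}\big).$$

The case $\Lambda>\eta^*$ is as before. Otherwise, choose $z=(\eta^*)^{1-1/c}$ and apply (14):

$$U(\bar a)+\delta\ge\gamma(\eta^*)^{1-1/c}E\ge\gamma\Theta^{-1/c}\eta^*E\ge\eta^*E/c.$$

*Part 3.* We combine Appendix F with the triangular instance of [17]. Give the far WDs linear utility. Replace the near WD by $n=\lceil1/\zeta\rceil$ copies, each with utility $\min\{x,\Theta/n\}$.

The copies enter radio range at time $\tau_mT$. The remaining time is divided into $n$ equal phases, and one copy leaves after each phase. A reference schedule serves each copy in its last phase, and has efficiency $\Theta-o(1)$. The bound $\eta^*\le\Theta$ still holds.

Choose the order of departure uniformly at random. The single antenna receives at most $\Theta$ bits per slot from near WDs. In phase $j$, the future order of the $n-j+1$ remaining copies is uniform given the past. Hence the $l$-th copy to leave has mean throughput at most $(\Theta/n)\sum_{j\le l}(n-j+1)^{-1}$. By concavity, for some fixed order the near WDs have total utility at most

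$$\frac\Theta n\sum_{l=1}^n\min\Big\{1,\sum_{j\le l}\frac1{n-j+1}\Big\}=\Theta\int_0^1\min\{1,-\ln(1-s)\}\,ds+o(1)=\gamma\Theta+o(1).$$

If $\gamma c<1$, omit the far WDs. Then $\eta\le\gamma\Theta+o(1)$, which contradicts competitiveness.

Otherwise $1\le(\gamma c)^c<\gamma\Theta$. Put $\lambda=(\gamma\Theta)^{1-1/c}$, so that $1<\lambda<\Theta/c$. The derivation of (26) is unchanged, and its right side now tends to $\gamma\Theta$. On the triangular sequence, the term $\Theta$ in (27) becomes $\gamma\Theta+o(1)$. Competitiveness then gives $\gamma\Theta-D_m\ge\Theta/c-\lambda-o(1)$, a contradiction for large $m$.

### H. Proof of Theorem 4

*Part 1, achievability.* Write $U(a)=u\cdot a$, and let $c\ln c=K$. In each slot, compute a tentative action by Sections IV-C and IV-D. Use the constant weights $u$ and the price

$$\Lambda(0)=0,\qquad\Lambda(t+1)=\Lambda(t)+J_1(t)/T,$$

where $J_1(t)$ is the score (17) of the tentative action. Execute this action with probability $\pi(t)=c^{t/T-1}$, and otherwise idle. Below, $a$, $p$ and $y$ refer to the tentative action.

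The backlog bound is unchanged, so $J_1$ and $\Lambda$ are bounded. The price is nondecreasing, and (21) holds on every sample path. Since $\bar J_1=\Lambda(T)$, it gives

$$\Lambda(T)\ge\eta^*-O(B/V).\tag{28}$$

Let $\hat E(t)=1+T^{-1}\sum_{s<t}\pi(s)p(s)$. Because $K/c=\ln c$, induction gives $\hat E(t)\le c^{t/T}=c\pi(t)$. Therefore

$$\frac{\Lambda(t+1)\hat E(t+1)-\Lambda(t)\hat E(t)}c\le\frac{\pi(t)}T\big(J_1+\Lambda(t)p\big)+O(T^{-2})=\frac{\pi(t)}T\Big(u\cdot a-\frac{q\cdot y}V\Big)+O(T^{-2}).$$

The drift bound (18), without $Z$, gives $\mathbb E\sum_t\pi(t)\,q\cdot y\ge-\vartheta T$. Sum the preceding display, take expectations, and use (28). The policy's utility is at least

$$(\eta^*/c)\,\mathbb E\hat E(T)-O\big((1+B)/V+1/T\big).$$

Its expected total power is $\mathbb E\hat E(T)$, which proves achievability.

*Part 1, converse.* Use one WD, with peak power $K-\zeta$ and execution power at most $\zeta$. Divide the horizon into $m$ equal phases. In phase $k$, the link is nearly linear with slope $\zeta^{-k}$, realized as in Appendix F. The Fog Node may leave after any phase.

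Put $s=K/m$. If the node leaves after phase $k$, using only that phase gives efficiency $(1-o(1))\zeta^{-k}s/(1+s)$. Let $E_k-1$ be the policy's expected controllable energy through phase $k$, divided by $T$. Its throughput is at most $\zeta^{-k}(E_k-E_{k-1}+\zeta K)$.

Let $T\to\infty$ and then $\zeta\to0$ along subsequences. Competitiveness gives

$$s\ge E_k-E_{k-1}\ge\frac{sE_k}{c(1+s)}.$$

Hence $\big(1+\frac s{c(1+s)}\big)^m\le E_m\le c(1+s)$. Letting $m\to\infty$ gives $e^{K/c}\le c$.

*Part 2.* Use the network of Appendix F with $m=1$ and any slope $\lambda\in(1,\Theta/c)$. Consider the static sequence at a large horizon $t$. Let $x$ be the policy's expected transmitted bits per slot, and $E$ its expected total power. Then

$$(\Theta/c-o(1))E\le x\le\Theta+\lambda(E-1).$$

So $E$ and $x$ are bounded by a constant $C'$ independent of $\zeta$.

Now let the Fog Node leave at time $t$, and let the horizon be $\lceil t/\zeta^2\rceil$. The policy acts identically before time $t$, so its limiting efficiency is at most $C'\zeta^2$. The benchmark lies between $\lambda-o(1)>1$ and $\Theta$. For small $\zeta$, this contradicts (5).
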